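\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Hs}{H_{\mathrm s}}
\newcommand{\Ha}{H_{\mathrm a}}

\begin{document}
\title{The Rate--Convergence Tradeoff of\\ Deterministic Multi-Worker Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server wants to minimize the average of $K\ge2$ smooth and strongly convex functions on $\R^n$ with condition number $\kappa$. Each function is known to one worker, and the workers together may send $nR$ bits per iteration. For a single worker, Lin, Kostina and Hassibi showed that the best worst-case contraction factor of quantized gradient descent is the larger of two terms, one depending only on $\kappa$ and the other only on $R$. They left the multi-worker problem open.

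We determine, up to absolute constants and in the limit of large $n$, how many iterations the best deterministic algorithm spends per halving of the error. For $R\le K$, the answer is $K\sqrt\kappa/R$ if the workers' rates are fixed in advance, and
\[
\sqrt{\frac{K\kappa}{R}}+\frac{(K+\sqrt{K\kappa})\log\min\{K,\kappa\}}{R}
\]
if the server may reassign the rates between iterations. The converses place no restriction on the messages or on local computation. They are met by a differentially quantized method of multipliers.

It follows that the deterministic communication complexity of the problem is of order $n(K+\sqrt{K\kappa})\log\min\{K,\kappa\}\log(1/\epsilon)$ bits. For $\kappa\ge K$, this improves on quantized accelerated gradient descent by a factor of order $\sqrt K/\log K$, and it exceeds the cost of known randomized algorithms by a factor of order $\log K$.
\end{abstract}

\begin{IEEEkeywords}
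distributed optimization, differential quantization, communication complexity, rate allocation, linear convergence, method of multipliers.
\end{IEEEkeywords}

\section{Introduction}

\subsection{Motivation and related work}

When the data of an optimization problem are spread over many workers, the speed of convergence is limited by the number of bits they can send. Lin, Kostina and Hassibi \cite{LKH} quantified this limit for one worker, deterministic quantizers and a worst-case error criterion. With $R$ bits per dimension per iteration, the best contraction factor of quantized gradient descent in high dimension is $\max\{\frac{\kappa-1}{\kappa+1},2^{-R}\}$. It is attained by \emph{differential quantization}, which compensates past quantization errors so that the iterates follow an unquantized trajectory. For general gradient methods they proved the converse $\max\{\frac{\sqrt\kappa-1}{\sqrt\kappa+1},2^{-R}\}$. They asked whether these converses can be attained by $K$ workers under a sum-rate constraint, and how each worker should compensate its errors.

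The corresponding question about the total number of bits goes back to Tsitsiklis and Luo \cite{TL}, who proved that two deterministic processors need $\Omega(n\log(1/\epsilon))$ bits. Korhonen and Alistarh \cite{KA} obtained $\Omega(Kn\log(1/\epsilon))$ for $K$ workers, gave a deterministic algorithm that uses $O(Kn\kappa\log\kappa\log(1/\epsilon))$ bits, and left the dependence on $\kappa$ open; see also \cite{MSL}. Quantizing accelerated gradient descent \cite{DEED} brings the cost down to $Kn\sqrt\kappa\log(1/\epsilon)$, up to logarithmic factors. To our knowledge, this is the best deterministic guarantee in high dimension. The bit lower bounds of \cite{VWW,GLPSWY} concern problems parametrized by the bit length of their input, and do not give a contraction factor at a fixed $\kappa$.

Lower bounds that grow with $\kappa$ are known for other resources or for restricted algorithms. They count rounds of algorithms that satisfy a span condition \cite{AS}, oracle queries \cite{WS,DEM}, or rounds with a worst-case compressor imposed on the algorithm \cite{HHY}. In particular, deterministic algorithms need $\Omega(K\sqrt\kappa\log(1/\epsilon))$ gradient or proximal queries \cite{WS}. Randomized algorithms save up to a factor $\sqrt K$ in communication, because independent unbiased quantization errors cancel in the average \cite{LKQR,HHY}. No such cancellation can be guaranteed in the worst case.

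\subsection{Contributions}

We consider $K$ workers, a sum rate of $R$ bits per dimension per iteration and, as in \cite{LKH}, a noiseless downlink. The rate allocation is \emph{static} if each worker has a fixed rate, as in \cite{LKH}. It is \emph{adaptive} if the server may reassign the rates on the basis of past messages. Let $e_{\mathrm s}(n,R,T)$ and $e_{\mathrm a}(n,R,T)$ be the smallest worst-case distances to the minimizer that deterministic algorithms of the two kinds achieve in $T$ iterations. The optimal contraction factors are
\begin{equation}\label{eq:sigma}
\sigma_\bullet(R)\triangleq\limsup_{T\to\infty}\ \limsup_{n\to\infty}\ e_\bullet(n,R,T)^{1/T},\qquad \bullet\in\{\mathrm s,\mathrm a\}.
\end{equation}
We show that for all $K\ge2$, $\kappa\ge2$ and $0<R\le K$,
\begin{equation}\label{eq:main}
\log\frac1{\sigma_\bullet(R)}\asymp\frac1{H_\bullet(R)},
\end{equation}
where $\asymp$ denotes equality up to absolute constant factors, and
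\begin{align}
\Hs(R)&\triangleq\frac{K\sqrt\kappa}{R},\label{eq:Hs}\\
\Ha(R)&\triangleq\sqrt{\frac{K\kappa}{R}}+\frac{(K+\sqrt{K\kappa})\log m_*}{R},\qquad m_*\triangleq\min\{K,\kappa\}.\label{eq:Ha}
\end{align}
Thus $H_\bullet(R)$ is the number of iterations per halving of the error. This has three consequences.

First, the single-worker converse of \cite{LKH} corresponds to $\sqrt\kappa+1/R$ iterations, in which the costs of conditioning and of quantization add. With two or more workers they multiply. That converse is therefore not attainable, even if $R$ is replaced by $R/K$.

Second, most of the factor $\sqrt K$ saved by randomization can be saved deterministically, but only with adaptive rates. The optimal number of bits per halving is of order $n(K+\sqrt{K\kappa})\log m_*$ (Corollary~\ref{cor:bits}). This settles the dependence on $\kappa$ for deterministic algorithms when the downlink is free.

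Third, determinism has a price. The randomized method of \cite{LKQR,HHY}, used with random sparsification and stochastic rounding \cite{QSGD}, halves the mean-square error in $O(\sqrt\kappa+(K+\sqrt{K\kappa})/R)$ iterations. By \eqref{eq:Ha}, deterministic algorithms need more bits by a factor $\log m_*$. They also need $R=\Omega(K)$ to halve the error in $O(\sqrt\kappa)$ iterations, whereas $R=\sqrt K$ suffices with randomization if $\kappa\ge K$.

The order of limits in \eqref{eq:sigma} is the usual one for dimension-free lower bounds \cite{Nesterov}. The contraction factor in \cite{LKH} takes $T\to\infty$ first. Our achievability bound holds in both orders, but our converse is proved only in the order \eqref{eq:sigma}. Both bounds allow the workers to solve local convex problems.

Section~\ref{sec:algo} presents the algorithm, Section~\ref{sec:conv} its convergence rate, and Section~\ref{sec:converse} the converses. Full proofs are in the appendices.

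\emph{Notation.} Logarithms are to base 2, $|\cdot|$ is the Euclidean norm, and $C$ denotes absolute constants, which we do not optimize. For a tuple $u=(u_1,\dots,u_K)$, we write $\bar u=\frac1K\sum_ku_k$ and $\|u\|^2=\frac1K\sum_k|u_k|^2$. A quantity is \emph{public} if it is a function of the messages sent so far.

\section{A Differentially Quantized Multi-Worker Algorithm}\label{sec:algo}

Worker $k$ holds an $L$-smooth and $\mu$-strongly convex function $f_k$ whose minimizer has norm at most $D$. The condition number is $\kappa=L/\mu$.

\subsection{Quantizers}

Suppose that the workers in a set $S$ hold vectors $u_k$ with public estimates $\hat u_k$, and let $E^2=\frac1K\sum_{k\in S}|u_k-\hat u_k|^2$. They \emph{refine $u$ to tolerance $r$} as follows. Each announces the least dynamic range of the form $2^ir$, $i\ge0$, that contains its error. The unit ball can be covered by $9^n$ balls of radius $1/4$, so a $4n$-bit description of the current error divides the range by 4. All workers in $S$ repeat this the same number of times, until the ranges certify that $E\le r$. Each of them sends
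\begin{equation}\label{eq:refine}
O\big(n\log(2+E/r)\big)\ \text{bits},
\end{equation}
where $E$ is the initial error. Unless stated otherwise, $S$ consists of all workers.

\subsection{Differentially Quantized Method of Multipliers}

The algorithm has two parameters, $m\in[2,m_*]$ and $\theta\in[1/m,1/2]$. Set
\[
\eta=\sqrt{m/\kappa},\qquad \alpha=\mu/\eta,\qquad \beta=\eta L=m\alpha .
\]
Given a public center $c$ and private multipliers $y_k$, define
\begin{align}
h_k(x)&=\min_p\Big\{f_k(p)+\ip{y_k}{x-p}+\frac\beta2|x-p|^2\Big\},\label{eq:h}\\
\Phi(x)&=\frac\alpha2|x-c|^2+\frac1K\sum_kh_k(x),\qquad
\Psi(g)=\ip{\bar g}{c}-\frac{|\bar g|^2}{2\alpha}-\frac1K\sum_kh_k^*(g_k),\notag
\end{align}
where $^*$ denotes convex conjugation. Each $h_k$ is convex and $\beta$-smooth, and $\Psi$ is the dual of $\Phi$. The algorithm keeps a public primal point $a$ and private dual vectors $g_k$. We write $\gap=\Phi(a)-\Psi(g)\ge0$. The subroutine \textsc{Halve}$(\Gamma)$ takes the gap from at most $\Gamma$ to at most $\Gamma/2$.

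\begin{algo}[DQ-MM]\label{alg:outer}
Initialize $a,c,y_k,g_k,\hat g_k,s_k,\hat s_k$ to zero, $\varepsilon=LD^2$ and $\Gamma=2\varepsilon$. The server's estimate is always $c$. Repeat the following \emph{stage}.
\begin{enumerate}
\item While $\Gamma>\varepsilon$, run \textsc{Halve}$(\Gamma)$ and set $\Gamma\leftarrow\Gamma/2$.
\item Worker $k$ finds the minimizer $p_k$ in \eqref{eq:h} at $x=a$. It sets $y_k\leftarrow y_k+\beta(a-p_k)$ and $s_k\leftarrow s_k+g_k$.
\item Let $\varepsilon'=\varepsilon/(1+\eta/24)$. Set $\hat s\leftarrow\hat s+\hat g$ and refine $s$ to tolerance $\sqrt{\alpha\varepsilon'}$. Let $c'=-\overline{\hat s}/\alpha$.
\item Worker $k$ reports $\beta|a-p_k|^2$, rounded up to a multiple of $\varepsilon$. Let $P$ be the average report. Let $\Gamma$ be the least $2^j\varepsilon'$, $j\ge1$, that is at least $2\varepsilon+P+\alpha|c'-c|^2$. Set $c\leftarrow c'$ and $\varepsilon\leftarrow\varepsilon'$.
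\end{enumerate}
\end{algo}

Without quantization, this is Rockafellar's proximal method of multipliers \cite{Rock} with the extragradient correction of Solodov and Svaiter \cite{SS}. Step 3 applies the principle of \cite{LKH}. Each worker quantizes the error in its own running sum $s_k$, so $c$ tracks the point $-\bar s/\alpha$, which nobody knows, and quantization errors do not accumulate.

\subsection{The inner loop}

The inner loop mixes two kinds of messages. In a primal step, all workers send coarse corrections to their gradients. In a dual step, a few selected workers send precise vectors. Accelerating dual coordinate ascent by an outer proximal loop is due to \cite{SZ}; see also \cite{LMH}. The selection is a greedy rule in the spirit of \cite{Nutini}, and workers are also selected adaptively in \cite{LAG}. Keeping the primal steps coarse avoids an extra logarithmic factor in the first term of \eqref{eq:Ha}.

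Let $\phi\le1/11$ be a sufficiently small absolute constant, and set
\[
\pi=\frac1K\Big\lceil\frac{K}{m\theta}\Big\rceil,\qquad r_1=\phi^2\pi\sqrt{\alpha\Gamma},\qquad r_2=\sqrt{\beta\theta\Gamma}.
\]
The subroutine maintains public estimates $\hat g_k$ of $g_k$ and $\hat w_k$ of $\nabla h_k(a)$. Each pass starts from the public vectors
\[
v=\overline{\hat w}+\alpha(a-c),\qquad z=c-\overline{\hat g}/\alpha,\qquad x=a+\theta(z-a).
\]
Worker $k$ computes $w_k=\nabla h_k(x)$. It now has two affine minorants of $h_k$, namely $\ell_k=\ip{g_k}{\cdot}-h_k^*(g_k)$ and $\ell_k'=\ip{w_k}{\cdot}-h_k^*(w_k)$. It reports five numbers:
\begin{equation}\label{eq:reports}
\begin{gathered}
h_k(a)-\ell_k(z),\qquad h_k(a)-h_k(x),\qquad B_k=h_k(a)-\ell_k'(a),\\
\delta_k=\ell_k'(z)-\ell_k(z),\qquad \varrho_k=|w_k-g_k-\hat w_k+\hat g_k|.
\end{gathered}
\end{equation}
The first four are rounded down by at most $\theta\Gamma/1000$, and the last is rounded up by at most $r_2$. The server uses the rounded values to evaluate $\Phi(a)-\Phi(x)$ and
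\begin{align}
\Delta&=\Phi(a)-\bar\ell(z)-\frac\alpha2|z-c|^2,\qquad Q=\Gamma+\bar B/\theta,\notag\\
U(S)&=\frac\phi K\sum_{k\in S}\delta_k-\frac{\phi^2}{\alpha}\bigg(\Big|\frac1K\sum_{k\in S}(\hat w_k-\hat g_k)\Big|+\frac1K\sum_{k\in S}\varrho_k\bigg)^2 .\label{eq:U}
\end{align}

\begin{algo}[\textsc{Halve}$(\Gamma)$]\label{alg:inner}
Refine $g$ to tolerance $r_1$. Set $\hat w\leftarrow\hat g$ and refine the gradients $\nabla h_k(a)$ to tolerance $r_2$. Then make passes. In each pass, collect \eqref{eq:reports} and apply the first case that holds.
\begin{enumerate}
\item If $\Delta\le\Gamma/3$, return.
\item If $|v|>4r_2$, set $a\leftarrow a-r_2v/(\beta|v|)$ and refine the gradients $\nabla h_k(a)$ to tolerance $r_2$.
\item If $\Phi(a)-\Phi(x)\ge\theta Q/9$, set $a\leftarrow x$ and refine the gradients $\nabla h_k(a)$ to tolerance $r_2$.
\item Otherwise, choose a set $S$ of $\pi K$ workers that maximizes $U(S)$. These workers set $g_k\leftarrow g_k+\phi(w_k-g_k)$ and refine $g$ to tolerance $r_1$.
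\end{enumerate}
\end{algo}

\section{Convergence Rate of DQ-MM}\label{sec:conv}

\subsection{Definitions}

Fix $K\ge2$, $D>0$ and $L\ge2\mu>0$. An \emph{instance} is a tuple of $L$-smooth, $\mu$-strongly convex functions $f_1,\dots,f_K$ on $\R^n$, each with a minimizer of norm at most $D$. We denote by $x^*$ the minimizer of $f=\frac1K\sum_kf_k$. The local minimizers need not coincide.

\begin{definition}[Deterministic $K$-worker algorithms]\label{def:alg}
At iteration $t$, the past messages determine integers $b_{t,k}\ge0$ with $\sum_kb_{t,k}\le nR$. Worker $k$ sends $b_{t,k}$ bits, which are a measurable function of $f_k$ and of all messages of earlier iterations. The estimate $\hat x_T$ is a function of the messages of the first $T$ iterations. The algorithm is \emph{static} if $b_{t,k}$ depends only on $k$.
\end{definition}

The error $e_{\mathrm a}(n,R,T)$ is the infimum over all such algorithms of the supremum over instances of $|\hat x_T-x^*|$. The error $e_{\mathrm s}(n,R,T)$ is the same infimum over static algorithms.

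\subsection{Convergence analysis}

\begin{theorem}[Convergence of DQ-MM]\label{thm:upper}
Let $0<R\le K$ and $n\ge C(K/R)\log(K\kappa)$. With $m=m_*$ and $\theta=\min\{\frac12,\sqrt{K/(Rm)}\}$, Algorithm~\ref{alg:outer} can be run at sum rate $R$ so that, for every instance and every $T$,
\begin{equation}\label{eq:upper}
|\hat x_T-x^*|\le C\sqrt\kappa\,D\,2^{-T/(C\Ha(R))}.
\end{equation}
With $m=2$ and $\theta=\frac12$, it can be run with equal static rates, and \eqref{eq:upper} holds with $\Hs$ in place of $\Ha$.
\end{theorem}

\begin{proof}[Proof sketch]
If the move from $a$ to $x$ does not decrease $\Phi$ enough, then the minorants $\ell_k'$ are on average better at $z$ than the minorants $\ell_k$. A random set of workers would then increase $\Psi$, and the server finds an equally good set from the numbers \eqref{eq:reports}. As a result, \textsc{Halve} makes $O(1/\theta)$ primal steps and $O(m\theta)$ dual steps. The outer loop halves the error once per $O(1/\eta)$ calls on average. See Appendix~\ref{app:upper}.
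\end{proof}

Theorem~\ref{thm:upper} does not contradict the query lower bound of \cite{WS}. Every worker accesses its function in every pass, but in a dual step the workers outside $S$ send only scalars.

\section{Converses}\label{sec:converse}

\subsection{Contraction factor}

\begin{theorem}[Converse]\label{thm:lower}
For $0<R\le K$, $T\ge1$ and $\bullet\in\{\mathrm s,\mathrm a\}$,
\begin{equation}\label{eq:lower}
\liminf_{n\to\infty}e_\bullet(n,R,T)\ge\frac{D}{8K\kappa}\,2^{-CT/H_\bullet(R)}.
\end{equation}
This holds even if all the functions are quadratic.
\end{theorem}

\begin{proof}[Proof sketch]
Each worker holds many Gaussian vectors. A nonzero inner product between vectors of different workers links two coordinates of the minimizer. An adversary builds a chain of such links while the algorithm runs. To add a link, it redraws each worker's input from its conditional law given the messages, so the messages remain valid. It couples the redraws so that many workers become correlated with one common vector. A worker that has sent $bn$ bits since the last link can still be given a correlation of order $2^{-b}$.

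With static rates, the adversary adds a link every $K/R$ iterations, and the minimizer decays by a factor $1-O(1/\sqrt\kappa)$ per link. With adaptive rates, some workers send much more than others, and we handle them in two ways. Serving them just before they speak costs one side branch of the chain per iteration, and gives the first term of \eqref{eq:Ha}. Alternatively, slack variables make only the average correlation matter. A correlation polynomially small in $m_*$ then suffices, so each link withstands $\Omega(Kn\log m_*)$ bits. This gives the second term. See Appendix~\ref{app:lower}.
\end{proof}

The chain is modeled on Nesterov's worst-case function \cite{Nesterov} and on its distributed versions \cite{AS,WS}. Acting just before a player has revealed too much is an idea from simulation theorems in communication complexity \cite{RM}.

Theorems~\ref{thm:upper} and~\ref{thm:lower} together prove \eqref{eq:main}. For $\kappa\ge C$, rates above $K$ give no further gain in order (Remark~\ref{rem:high}).

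\subsection{Total number of bits}

Let $\mathsf B(n,\epsilon)$ be the least worst-case number of bits that the workers must send in a deterministic protocol that guarantees $|\hat x-x^*|\le\epsilon$. All messages are seen by everyone, and the number of rounds is unrestricted.

\begin{corollary}[Deterministic communication complexity]\label{cor:bits}
For $\epsilon\le D/(8K\kappa)^2$, both the lower and the upper limit of $\mathsf B(n,\epsilon)/n$ as $n\to\infty$ are within absolute constant factors of
\[
(K+\sqrt{K\kappa})\,\log\min\{K,\kappa\}\,\log\frac D\epsilon .
\]
\end{corollary}

\begin{proof}
Appendix~\ref{app:finish}.
\end{proof}

\section{Conclusion}

We have characterized, up to absolute constants, the tradeoff between sum rate and convergence speed for deterministic multi-worker optimization in high dimension. With static rates, it is order-optimal to divide the rate equally and to let each worker compensate its own quantization errors. With adaptive rates, the server should also poll the workers for a few scalars and request precise vectors from a selected subset.

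Three questions remain open. The first is the value of the constants in \eqref{eq:main}. The second is whether $\Ha$ can be attained with one gradient evaluation per worker per iteration. The third is whether the converse persists when $T\to\infty$ before $n\to\infty$.

\appendices

\section{Convergence Analysis of DQ-MM}\label{app:upper}

For convex $h$, let $J_h(x,g)=h(x)+h^*(g)-\ip gx\ge0$. If $h$ is $\beta$-smooth, then $h^*$ is $1/\beta$-strongly convex, so
\begin{equation}\label{eq:FY}
J_h(x,g)\ge|\nabla h(x)-g|^2/(2\beta).
\end{equation}
The value $\Psi(g)$ is the minimum of $\bar\ell+\frac\alpha2|\cdot-c|^2$, attained at $z(g)=c-\bar g/\alpha$. Hence
\begin{equation}\label{eq:gap}
\gap=\frac1K\sum_kJ_{h_k}(a,g_k)+\frac\alpha2|a-z(g)|^2=\Delta+\frac\alpha2|z-z(g)|^2 .
\end{equation}
We write $\nabla h(a)$ for the tuple of gradients $\nabla h_k(a)$. Below, $\Delta$, $Q$ and $\bar B$ denote unrounded values.

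\subsection{The inner loop}

\begin{lemma}[Cost of halving the gap]\label{lem:inner}
Suppose that $\gap\le\Gamma$ and $\|g-\hat g\|^2\le\beta\Gamma$. Then \textsc{Halve}$(\Gamma)$ returns with $\gap\le\Gamma/2$ and $\|g-\hat g\|^2\le\alpha\Gamma/100$. It makes $O(1/\theta+m\theta)$ passes, and its refinements use $O(Kn(1/\theta+\log m))$ bits. Each scalar it sends fits in $O(\log K)$ bits.
\end{lemma}

\begin{proof}
Since $1\le m\theta\le K/2$, we have
\begin{equation}\label{eq:par}
1\le\pi m\theta\le2,\qquad \pi\le1,\qquad \sqrt{\alpha\Gamma}\le r_2\le\sqrt{\beta\Gamma}.
\end{equation}
We show by induction that cases 2, 3 and 4 decrease the gap by at least $2\theta\Gamma$, $\theta Q/10$ and $\phi\pi Q/10$, respectively. Assume this for all earlier passes. Then $\gap\le\Gamma$. Since $Q\ge\Gamma$, case 4 has occurred at most $10/(\phi\pi)$ times. Each occurrence adds at most $r_1^2$ to $\|g-\hat g\|^2$, so
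\begin{equation}\label{eq:gerr}
\alpha^2|z-z(g)|^2\le\|g-\hat g\|^2\le\frac{11r_1^2}{\phi\pi}\le\phi^2\pi\alpha\Gamma .
\end{equation}
By construction, $\|\nabla h(a)-\hat w\|\le r_2$. By \eqref{eq:FY}, \eqref{eq:gap} and \eqref{eq:gerr},
\begin{equation}\label{eq:basic}
\|\nabla h(a)-g\|^2\le2\beta\Gamma,\qquad \|\nabla h(a)-w\|^2\le2\beta\bar B,\qquad \alpha|a-z|\le3\sqrt{\alpha\Gamma}.
\end{equation}

\emph{Case 1.} By \eqref{eq:gap} and \eqref{eq:gerr}, $\gap\le\Gamma/3+\Gamma/1000+\phi^2\Gamma\le\Gamma/2$. The bound on $\|g-\hat g\|$ follows from \eqref{eq:gerr}.

\emph{Case 2.} The function $\Phi$ is $2\beta$-smooth, and $|\nabla\Phi(a)-v|\le r_2$. So $\Phi$ decreases by at least $3r_2^2/\beta-r_2^2/\beta=2\theta\Gamma$. The refinement starts from an error of at most $2r_2$ and uses $O(Kn)$ bits.

\emph{Case 3.} After allowing for rounding, $\Phi$ decreases by at least $\theta Q/10$. The refinement starts from an error of at most $r_2+\sqrt{2\beta\bar B}\le3r_2\sqrt{Q/\Gamma}$, and uses $O(KnQ/\Gamma)$ bits.

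\emph{Case 4.} Since $\ell_k'$ is affine and touches $h_k$ at $x$,
\[
h_k(x)=(1-\theta)(h_k(a)-B_k)+\theta(\ell_k(z)+\delta_k).
\]
Averaging over $k$ and using the convexity of $|\cdot-c|^2$ gives
\[
\Phi(a)-\Phi(x)+\theta\bar\delta\ge\theta\Delta+(1-\theta)\bar B\ge\theta Q/3,
\]
where $\Delta>\Gamma/3$ because case 1 does not hold. Because case 3 does not hold, $\Phi(a)-\Phi(x)\le\theta Q/8$. Therefore $\bar\delta\ge Q/5$, even after rounding.

Let $d_S=\frac1K\sum_{k\in S}(w_k-g_k)$. By the convexity of $h_k^*$, the update increases $\Psi$ by at least
\begin{equation}\label{eq:gain}
\frac\phi K\sum_{k\in S}\delta_k+\phi\ip{d_S}{z(g)-z}-\frac{\phi^2}{2\alpha}|d_S|^2
\ \ge\ \frac\phi K\sum_{k\in S}\delta_k-\frac{\phi^2}{\alpha}|d_S|^2-\frac\alpha2|z-z(g)|^2
\ \ge\ U(S)-\phi^2\pi\Gamma .
\end{equation}
For a uniformly random set $S$ of size $\pi K$ and any tuple $u$,
\[
\E\Big|\frac1K\sum_{k\in S}u_k\Big|^2\le\pi^2|\bar u|^2+\frac\pi K\|u\|^2 .
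\]
We apply this to $\hat w-\hat g$ and to the rounded $\varrho$. By \eqref{eq:par}--\eqref{eq:basic}, and because case 2 does not hold,
\[
|\overline{\hat w}-\overline{\hat g}|=|v+\alpha(z-a)|\le7r_2,\qquad
\|\hat w-\hat g\|\le4\sqrt{\beta\Gamma},\qquad
\|\varrho\|\le\sqrt{2\beta\bar B}+3r_2\le5\sqrt{\beta\theta Q}.
\]
So the squared bracket in \eqref{eq:U} has mean at most $C(\pi^2\theta+\pi/K)\beta Q\le C\pi\alpha Q$. Here we used $\pi m\theta\le2$ and $m\le K$. For the maximizing $S$, the right side of \eqref{eq:gain} is thus at least $\phi\pi Q/5-C\phi^2\pi Q$, with $C$ independent of $\phi$. This is at least $\phi\pi Q/10$ if $\phi$ is small enough, which completes the induction.

The refinement in case 4 starts from an error of at most $C\sqrt{\beta Q}\le Cm^{3/2}r_1\sqrt{Q/\Gamma}$. It uses $O(\pi Kn(Q/\Gamma)\log m)$ bits.

The decreases of the gap add up to at most $\Gamma$. Hence cases 2 and 3 take $O(1/\theta)$ passes and $O(Kn/\theta)$ bits in total, and case 4 takes $O(1/\pi)$ passes and $O(Kn\log m)$ bits. The two initial refinements use $O(Kn\log m)$ bits by \eqref{eq:refine} and \eqref{eq:basic}.

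Finally, subtract the public numbers $\ip{\hat g_k}{a-z}$ and $\ip{\hat g_k}{a-x}$ from the first two reports in \eqref{eq:reports}. By \eqref{eq:gap}--\eqref{eq:basic} and smoothness, the first four reports are then at most $CK\Gamma$ in absolute value, and $\varrho_k\le CKr_2$. So $O(\log K)$ bits suffice for each report, and also for each dynamic range.
\end{proof}

\subsection{The outer loop}

Let $g_k^*=\nabla f_k(x^*)$, so that $\overline{g^*}=0$. For a vector $x$ and a tuple $y$, put $\|(x,y)\|_\circ^2=\alpha|x|^2+\|y\|^2/\beta$. Let $\omega_i=(-\bar s/\alpha,y)$ and $\varepsilon_i$ be the values at the start of stage $i\ge0$. Define
\[
\omega^*=(x^*,g^*),\qquad V_i=\|\omega_i-\omega^*\|_\circ^2,\qquad Z_i=\|\omega_{i+1}-\omega_i\|_\circ^2 .
\]

\begin{lemma}[DQ-MM trajectory]\label{lem:outer}
Every call of \textsc{Halve} satisfies the hypotheses of Lemma~\ref{lem:inner}. Stage $i+1$ makes $O(1+Z_i/\varepsilon_i)$ calls, and
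\begin{equation}\label{eq:rec}
(1+\eta/12)V_{i+1}+Z_i/4\le V_i+14\varepsilon_i .
\end{equation}
\end{lemma}

\begin{proof}
Since $h_k^*=f_k^*+|\cdot-y_k|^2/(2\beta)$, we have for every $p$
\begin{equation}\label{eq:Jh}
J_{h_k}(a,g_k)\le J_{f_k}(p,g_k)+\frac1{2\beta}|y_k+\beta(a-p)-g_k|^2,
\end{equation}
with equality at the minimizer in \eqref{eq:h}. Initially $\gap\le\beta D^2/2\le\Gamma$ and $g=\hat g$.

Suppose that stage $i$ starts with the hypotheses satisfied. Its step 1 ends with $\gap\le\varepsilon_i$ and $\|g-\hat g\|^2\le\alpha\varepsilon_i/50$. Writing $y'$ for the new multipliers, we obtain from \eqref{eq:gap} and \eqref{eq:Jh}
\begin{equation}\label{eq:small}
\frac1K\sum_kJ_{f_k}(p_k,g_k)+\frac1{2\beta}\|y'-g\|^2+\frac\alpha2|a-z(g)|^2\le\varepsilon_i .
\end{equation}
Apply \eqref{eq:Jh} with the new multipliers and the same $p_k$. Together with \eqref{eq:gap} and \eqref{eq:small}, it shows that the next stage starts with
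\[
\gap\le2\varepsilon_i+\beta\|a-p\|^2+\alpha|c'-c|^2\le\Gamma .
\]
So the hypotheses hold again. Step 3 maintains $\alpha|c+\bar s/\alpha|^2\le\varepsilon$ at the start of each stage, and $Z_i=|\bar g|^2/\alpha+\beta\|a-p\|^2$. Hence the new $\Gamma$ is $O(Z_i+\varepsilon_i)$, which bounds the number of calls.

Let $\tilde\omega=(a,g)$. The first component of $\omega_{i+1}$ is within $\sqrt{\varepsilon_i/\alpha}$ of $z(g)$, so \eqref{eq:small} gives
\begin{equation}\label{eq:err}
\|\omega_{i+1}-\tilde\omega\|_\circ^2+\frac2K\sum_kJ_{f_k}(p_k,g_k)\le6\varepsilon_i .
\end{equation}
By the update rules and $\overline{g^*}=0$,
\begin{align*}
\ip{\omega_i-\omega_{i+1}}{\tilde\omega-\omega^*}_\circ
&=\frac1K\sum_k\ip{g_k-g_k^*}{p_k-x^*}\\
&=\frac1K\sum_k\big[J_{f_k}(p_k,g_k^*)+J_{f_k}(x^*,g_k)-J_{f_k}(p_k,g_k)\big]
\ge\frac{\eta W}2-\frac1K\sum_kJ_{f_k}(p_k,g_k),
\end{align*}
where $W=\alpha\|p-x^*\|^2+\|g-g^*\|^2/\beta$. The last step uses strong convexity and \eqref{eq:FY}. Substitute this into the identity
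\[
V_{i+1}=V_i-2\ip{\omega_i-\omega_{i+1}}{\tilde\omega-\omega^*}_\circ+\|\omega_{i+1}-\tilde\omega\|_\circ^2-\|\omega_i-\tilde\omega\|_\circ^2 .
\]
By \eqref{eq:err}, $\|\omega_i-\tilde\omega\|_\circ^2\ge Z_i/2-6\varepsilon_i$, and we obtain
\[
V_{i+1}\le V_i-\eta W-Z_i/2+12\varepsilon_i .
\]
The triangle inequality and $\alpha\|a-p\|^2\le Z_i$ give $V_{i+1}\le3W+3Z_i+18\varepsilon_i$. Adding $\eta/12$ times this inequality to the previous one proves \eqref{eq:rec}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Since $f_k(0)-\min f_k\le LD^2/2$, we have $|x^*|^2\le\kappa D^2$ and $\|g^*\|^2\le L^2D^2$. Thus $V_0\le2\varepsilon_0/\eta$. Dividing \eqref{eq:rec} by $\varepsilon_i$ gives
\[
\Big(1+\frac\eta{25}\Big)\frac{V_{i+1}}{\varepsilon_{i+1}}+\frac{Z_i}{4\varepsilon_i}\le\frac{V_i}{\varepsilon_i}+14 .
\]
Therefore $V_i\le350\varepsilon_i/\eta$, $Z_i\le C\varepsilon_i/\eta$ and $\sum_{i<N}Z_i/\varepsilon_i=O(N+1/\eta)$. The first $N$ stages make $O(N+1/\eta)$ calls of \textsc{Halve}, and they end with
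\[
|c-x^*|^2\le2(V_N+\varepsilon_N)/\alpha\le C\kappa D^2(1+\eta/24)^{-N}.
\]

Step 3 of a stage uses $O(Kn)$ bits, and each report in step 4 fits in $O(\log(K\kappa))$ bits. By the assumption on $n$, any exchange of scalars takes one iteration. By Lemma~\ref{lem:inner} and $R\le K$, one call, including its share of steps 3 and 4, takes at most
\[
T_0=C\Big(m\theta+\frac K{R\theta}+\frac KR\log m\Big)
\]
iterations. Hence $|\hat x_T-x^*|\le C\sqrt\kappa D\,2^{-\eta T/(CT_0)}$.

For the first choice of parameters, $\theta\ge1/m$ because $R\le K$, and $T_0\le C(\sqrt{Km/R}+(K/R)\log m)$. Since $K\sqrt{\kappa/m_*}=\max\{K,\sqrt{K\kappa}\}$, we get $T_0/\eta\le C\Ha(R)$. For the second choice, $\pi=1$, so all workers always send equally many bits. Each can be given $\lfloor nR/K\rfloor$ bits per iteration, and $T_0/\eta\le C\Hs(R)$. \hfill$\square$

\section{Converses}\label{app:lower}

We deduce Theorem~\ref{thm:lower} from two bounds. Both use the fact that the inputs producing a given transcript form a product set.

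\begin{lemma}[Volume bound]\label{lem:vol}
A protocol that sends at most $nB$ bits has worst-case error at least $\frac D{2K}2^{-B/K}$.
\end{lemma}

\begin{proof}
Let $f_k=\frac\mu2|x-x_k|^2$ with $|x_k|\le D$, so that $x^*=\bar x$. Some transcript is produced by a product set of relative volume at least $2^{-nB}$. One of its factors has relative volume at least $2^{-nB/K}$, and hence diameter at least $D2^{-B/K}$. Varying $x_k$ over this factor leaves the output unchanged and moves $x^*$ by $1/K$ times as much.
\end{proof}

\begin{theorem}[Chain bound]\label{thm:chain}
Fix an integer $N\ge1$ and $b_0\ge1$. Put $\epsilon_0=2^{-12}$, $b=3b_0/\epsilon_0$ and $\rho=2^{-b-3}$. For each $n$, consider an algorithm that runs for $N$ consecutive \emph{levels} of $\tau$ iterations, where $\tau R\le Kb_0$. Let $\delta>0$ be given by any one of the following:
\begin{enumerate}
\item[(a)] $\delta^2=36/(\kappa\rho^2)+\epsilon_0\min\{1,12K/\kappa\}$, where $R$ and $\tau$ may depend on $n$;
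\item[(b)] $\delta^2=36(1+\tau)/(\kappa\rho^2)$;
\item[(c)] $\delta^2=36/(\kappa\rho^2)$, provided that the algorithm is static.
\end{enumerate}
If $\delta\le1/38$, then the lower limit of the worst-case error as $n\to\infty$ is at least $\frac D{2\kappa}2^{-38\delta N}$.
\end{theorem}

The next three subsections prove Theorem~\ref{thm:chain}. In them, asymptotic notation refers to $n\to\infty$ with $K,\kappa,N,b_0$ fixed, and $o(1)$ means convergence in probability. Matrices are compared in operator norm. We write $\gamma=\mathcal N(0,I_d/d)$ and measure relative entropy $\mathsf D$ in nats.

\subsection{Two lemmas on Gaussian vectors}

Let $X$ have i.i.d.\ columns with law $\gamma$. A \emph{noisy copy} of $X$ is $\tilde X=\sqrt{1-\zeta^2}X+\zeta X'$, where $X'$ has the law of $X$ and is independent of everything else.

\begin{lemma}[Most columns remain unknown]\label{lem:smooth}
Let $\cH$ be jointly distributed with $X$. Let $\nu_j$ be the law of column $j$ of $\tilde X$, given $\cH$ and the other columns of $\tilde X$. Then $\sum_j\E\,\mathsf D(\nu_j\|\gamma)\le I(X;\cH)/\zeta^2$.
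\end{lemma}

\begin{proof}
Rescale to standard Gaussians and condition on $\cH$. The law of $\tilde X$ is the law of $X$ after Ornstein--Uhlenbeck flow for a time $t\ge\zeta^2/2$. We use three standard facts \cite{BGL}. Along the flow, the relative entropy has derivative $-\mathsf J$, where $\mathsf J$ is the relative Fisher information. The quantity $\mathsf J$ is nonincreasing. Finally, $\mathsf D\le\mathsf J/2$.

The first two facts give $\E\,\mathsf J\le2I(X;\cH)/\zeta^2$ at time $t$. Apply the third to each $\nu_j$. The expected relative Fisher informations of the $\nu_j$ add up to $\E\,\mathsf J$.
\end{proof}

\begin{lemma}[Prescribing a correlation]\label{lem:couple}
Let $d\ge C$. Let $\nu\ll\gamma$ give mass at most $\epsilon$ to the set where $|a|>2$ or $\frac{d\nu}{d\gamma}(a)>2^{b'd}$. If $0\le r\le2^{-b'-1}$, then there is a coupling of $a\sim\nu$ and $v\sim\gamma$ with
\[
\Pr\big[|\ip av-r|>d^{-1/4}\big]\le\epsilon+4/\sqrt d .
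\]
\end{lemma}

\begin{proof}
For a closed set $F$, let $F^+$ be the set of $v$ such that $|\ip av-r|\le d^{-1/4}$ for some $a\in F$. By Strassen's theorem \cite{Strassen}, it suffices to show that $\nu(F)\le\gamma(F^+)+\epsilon+4/\sqrt d$ for all closed $F$. Let $F_0=F\cap\{|a|\le2\}$. If $\gamma(F_0)\le2^{-b'd}/d$, then $\nu(F)\le\epsilon+1/d$ and we are done.

Otherwise $F_0$ has volume at least $2^{-b'd}d^{-1}(2\pi/d)^{d/2}$, while the unit ball has volume at most $(2\pi e/d)^{d/2}$. Urysohn's inequality \cite{AGM} states that balls minimize mean width among compact sets of a given volume. For $v'\sim\gamma$, it yields
\[
w\triangleq\E\max_{a\in F_0}\ip a{v'}\ge\E|v'|\,e^{-1/2}d^{-1/d}2^{-b'}\ge2^{-b'-1}.
\]
The maximum is a 2-Lipschitz function of $v'$, so its variance is at most $4/d$. Let $a(v')$ attain it. Let $v=(r/w)v'+\sqrt{1-(r/w)^2}\,v''$ with an independent $v''\sim\gamma$. Then $v\sim\gamma$, and $\ip{a(v')}v$ has mean $r$ and variance at most $4/d$. Chebyshev's inequality gives $\gamma(F^+)\ge1-4/\sqrt d$.
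\end{proof}

We also use Talagrand's inequality \cite{Talagrand}: some coupling of $a\sim\nu$ and $v\sim\gamma$ has $\E|a-v|^2\le2\mathsf D(\nu\|\gamma)/d$.

\subsection{The instances and the adversary}

Let $q=\lfloor K/2\rfloor\ge K/3$. Workers $1,\dots,q$ are \emph{active}, and the rest are \emph{passive}. In case (c), the active workers are those with the smallest rates. Set
\[
M=\lfloor\sqrt n\rfloor,\qquad d=n-(q+2)M,\qquad \zeta=1/\log n,\qquad \lambda=(L-\mu)/6\ge L/12 .
\]
Write $x=(s,t_1,\dots,t_q,y)$ with $s\in\R^{2M}$, $t_k\in\R^M$ and $y\in\R^d$. Let $s^\circ=(s_1,\dots,s_M)$, let $\bar t=\frac1q\sum_kt_k$, and let $\mathbf e$ be the unit vector of the coordinate $s_1$. For matrices $G\in\R^{d\times2M}$ and $A_k\in\R^{d\times M}$, define
\begin{equation}\label{eq:inst}
f_k(x)=\frac\mu2|x-D\mathbf e|^2+\frac\lambda2\times
\begin{cases}
|A_k^\top y-\rho s^\circ+\chi(t_k-\bar t)|^2,&k\le q,\\
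|y-Gs|^2,&k>q .
\end{cases}
\end{equation}
Here $\chi=1$ in case (a), and $\chi=0$ otherwise. A matrix of norm larger than 2 is replaced by zero in \eqref{eq:inst}; this will have probability $o(1)$. With this convention, \eqref{eq:inst} is always an instance, and $|x^*|\le D$.

We treat the passive workers as one player, numbered 0, and write $X_0=G$ and $X_k=A_k$. Initially all columns are i.i.d.\ with law $\gamma$. The adversary runs the algorithm on the current matrices. It keeps a history $\cH$, which consists of the messages and of the pairs $(j',v)$ produced by the following operation.

\emph{Planting.} The operation takes an index $j\le M$, a set $S$ of active workers and a number $r\in[0,2\rho]$, all determined by $\cH$.
\begin{enumerate}
\item Draw $j'$ uniformly from a specified half of $\{1,\dots,2M\}$. For $k\in S\cup\{0\}$, draw a noisy copy $\tilde X_k$. Let $\tilde a_k$ be its column $j$, or its column $j'$ if $k=0$. Let $\tilde X_k^-$ consist of its other columns.
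\item Let $\nu_k$ be the law of $\tilde a_k$ given $(\cH,j',\tilde X_k^-)$. Conditionally on these variables, couple $\tilde a_k$ with $v_k'\sim\gamma$. Use an optimal coupling for the cost $|a-v|^2$ if $k=0$, and for the cost $\min\{1,|\ip av-r|\}$ otherwise. Optimal couplings can be chosen measurably in $\nu_k$ \cite[Cor.~5.22]{Villani}. Let $v_k$ be a noisy copy of $v_k'$. This defines a joint law $P_k$ of $(\cH,j',X_k,\tilde X_k,v_k)$, under which $v_k\sim\gamma$ is independent of $(\cH,j',\tilde X_k^-)$.
\item Draw one vector $v\sim\gamma$, independent of everything else. Independently for each $k\in S\cup\{0\}$, redraw $(X_k,\tilde a_k)$ from $P_k(\,\cdot\mid\cH,j',\tilde X_k^-,v_k=v)$. Append $(j',v)$ to $\cH$.
\end{enumerate}

\emph{Schedule.} Level $l\in\{0,\dots,N-1\}$ has a \emph{port} $j_l\le M$, with $j_0=1$. All plantings in the level use $j=j_l$. An active worker is \emph{heavy} if it sends more than $bn$ bits during the level, and \emph{light} otherwise. There are at most $Kb_0/b\le\epsilon_0q$ heavy workers. In case (c) there are none, because the active workers have rates at most $2R/K$.
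\begin{itemize}
\item In case (b), just before any iteration in which some workers would become heavy, plant with $S$ equal to those workers, $r=\rho$ and $j'>M$. We call this $j'$ a \emph{side index}. The set $S$ is known in advance because $\cH$ determines the message lengths.
\item In all cases, at the end of the level, plant with $S$ equal to the light workers. Use $r=\rho q/|S|$ in case (a), and $r=\rho$ otherwise. Set $j_{l+1}=j'$. This index is drawn from the lower half, except that $j_N$ is drawn from the upper half.
\end{itemize}
Each active worker takes part in at most one planting per level. There are at most $N(q+1)$ plantings, so the indices drawn are distinct from each other and from $j_0$ with probability $1-o(1)$. Let $C_k\in\R^{M\times2M}$ have the entry $r$ at $(j,j')$ for each planting so far with $k\in S$, and zeros elsewhere.

\begin{lemma}[Invariants]\label{lem:inv}
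The following hold just before and just after each planting.
\begin{enumerate}
\item[(i)] On the current matrices, the algorithm produces the messages in $\cH$. Given $\cH$, the matrices are independent.
\item[(ii)] Each $X_k$ has i.i.d.\ columns with law $\gamma$, and $I(X_k;\cH)=O(n\log n)$.
\item[(iii)] $A_k^\top G=C_k+o(1)$, and each $A_k^\top A_{k'}$ is within $o(1)$ of a diagonal matrix.
\end{enumerate}
\end{lemma}

\begin{proof}
Messages preserve conditional independence, since each depends on one matrix and on earlier messages. They have $O(n)$ bits in total. After a planting, $(\cH,j',X_k,\tilde X_k,v)$ has law $P_k$ for each participant $k$, where $\cH$ is the old history. So the law of $X_k$ given the old history is unchanged. In particular, $X_k$ stays in its factor of the product set of inputs that produce the messages. The redraws are independent given $(\cH,j',v)$. The mutual information grows by at most $I(v_k';v_k)=d\ln(1/\zeta)$. This proves (i) and (ii).

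Next we show that, after a planting,
\begin{equation}\label{eq:planted}
|\tilde a_0-v|=o(1),\qquad \ip{\tilde a_k}v=r+o(1)\quad(k\in S).
\end{equation}
The index $j'$ is uniform on $M$ values and independent of $(\cH,G)$. So Lemma~\ref{lem:smooth} and (ii) give $\E\,\mathsf D(\nu_0\|\gamma)=O(n\log n/(\zeta^2M))=o(n)$. Talagrand's inequality yields the first claim.

For the second claim, let $\cH_0$ be the history at the start of the level. The matrix $A_k$ has not changed since then, so we may regard its noisy copy as drawn at that time. Let $\nu_k^0$ be the law of $\tilde a_k$ given $(\cH_0,\tilde X_k^-)$. In level 0, $\nu_k^0=\gamma$. In later levels, the port $j_l$ is uniform and independent of $A_k$ and the rest of $\cH_0$ jointly. This is because, in the planting that produced it, neither $v$ nor the redraws of the active workers depended on $j'$. Lemma~\ref{lem:smooth} again gives $\E\,\mathsf D(\nu_k^0\|\gamma)=o(n)$. By Markov's inequality, $\frac{d\nu_k^0}{d\gamma}(\tilde a_k)\le2^{n/2}$ with probability $1-o(1)$.

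Since $\cH_0$, every addition to the history other than worker $k$'s messages has been independent of $(A_k,\tilde X_k)$ given the past. Therefore $\nu_k\le\nu_k^0/\Pi$. Here $\Pi$ is the product of the probabilities of worker $k$'s messages in this level, each conditioned on the preceding history and on $\tilde X_k^-$. If these messages have $b_k$ bits in total, then $2^{-b_k}/\Pi$ is a nonnegative supermartingale started at 1. At the planting $b_k\le bn$, so $1/\Pi\le n2^{bn}$ except with probability $1/n$. Also $|\tilde a_k|=1+o(1)$. Thus Lemma~\ref{lem:couple} applies with $b'=b+1$ and $\epsilon=o(1)$, since $r\le2\rho=2^{-b'-1}$. This proves \eqref{eq:planted}.

Claim (iii) holds initially because $KM=o(d)$. Both before and after a planting, each participating matrix is within $o(1)$ of its noisy copy. Call a column \emph{retained} if it belongs to some $\tilde X_k^-$ or to a matrix that does not participate. There are four kinds of inner products.
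\begin{itemize}
\item Those between retained columns do not change.
\item Those between the new $\tilde a_0$ and the retained columns form a vector of norm $o(1)$. This follows from \eqref{eq:planted}, because $v$ is independent of these $o(d)$ columns.
\item For $k\in S$, the old and the new $\tilde a_k$ both have conditional law $\nu_k$, given the old history, $j'$ and all retained columns. So their inner products with the retained columns have the same law, jointly with the old history.
\item Among the new columns, $\ip{\tilde a_k}{\tilde a_0}=r+o(1)$. The products $\ip{\tilde a_k}{\tilde a_{k'}}$ with $k,k'\in S$ are diagonal entries, which (iii) does not constrain.
\end{itemize}
The number of plantings is bounded, so (iii) follows.
\end{proof}

\subsection{The minimizer of the final instance}

Partition the columns of the final matrices into classes. Class $l\in\{0,\dots,N-1\}$ contains column $j_l$ of every $A_k$ and the columns of $G$ planted in level $l$. Column $j_0$ of $G$ is a class of its own. All remaining columns form one more class.

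Let $\mathbf X=[G,A_1,\dots,A_q]$, and let $\Sigma$ be the block-diagonal part of $\mathbf X^\top\mathbf X$ for this partition. By Lemma~\ref{lem:inv}, $G^\top G=I+o(1)$ and $\mathbf X^\top\mathbf X=\Sigma+o(1)$. In the polar decomposition of $\mathbf X$, replace $(\mathbf X^\top\mathbf X)^{1/2}$ by $\Sigma^{1/2}$. This changes $\mathbf X$ by $o(1)$, and hence, by strong convexity, changes $x^*$ by $o(1)$. We may therefore assume that different classes span orthogonal subspaces.

The objective now splits by class. Minimizing $2f$ over all variables except $s_{j_0},\dots,s_{j_N}$ leaves
\begin{equation}\label{eq:chain}
\mu(s_{j_0}-D)^2+Y's_{j_0}^2+\sum_{l=0}^{N-1}\mathcal E_l(s_{j_l},s_{j_{l+1}}),\qquad 0\le Y'\le(1+o(1))\mu .
\end{equation}
To describe $\mathcal E_l$, let $a_k$ be column $j_l$ of $A_k$. Then $\mathcal E_l(u,u')$ is the minimum of
\begin{equation}\label{eq:level}
\mu(|s|^2+|t|^2+|y|^2)+\frac{\lambda(K-q)}K|y-Gs|^2+\frac\lambda K\sum_{k\le q}\big(\ip{a_k}y-\rho u+\chi(t_k-\bar t)\big)^2 .
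\end{equation}
The minimum is over $t\in\R^q$, over $y$ in the span of class $l$, and over $s$ supported on the indices planted in level $l$ with $s_{j_{l+1}}=u'$. Put $\Lambda=\lambda\rho^2$, and note that $3\mu/\Lambda\le36/(\kappa\rho^2)$.

\begin{lemma}[One link]\label{lem:link}
With probability $1-o(1)$, for all $l$, $u$ and $u'$,
\[
\frac\Lambda9(u-u')^2\le\mathcal E_l(u,u')\le\Lambda(u-u')^2+\Lambda\delta^2u'^2 .
\]
\end{lemma}

\begin{proof}
Let $\bar a$ be the average of the $a_k$ over all active workers in case (a), and over the light workers otherwise. By Jensen's inequality, the last term of \eqref{eq:level} is at least $\frac\lambda4(\ip{\bar a}y-\rho u)^2$; in case (a), the slack variables $t_k-\bar t$ average to zero. By Lemma~\ref{lem:inv}(iii),
\[
\rho(u'-u)=(\ip{\bar a}y-\rho u)-\ip{\bar a}{y-Gs}+o(1)|s| .
\]
Since $|\bar a|\le1+o(1)$ and $K-q\ge K/2$, the Cauchy--Schwarz inequality gives $\Lambda(u-u')^2\le(6+o(1))\mathcal E_l(u,u')$.

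For the upper bound, set every planted coordinate of $s$ to $u'$, and take $y=Gs$. We omit errors of size $o(1)(u^2+u'^2)$ for now.

In cases (b) and (c), each active worker took part in exactly one planting, so $\ip{a_k}y=\rho u'$. Take $t=0$. If there are $n_l$ side indices, then \eqref{eq:level} is at most $\frac\Lambda2(u-u')^2+2\mu(1+n_l)u'^2$. Here $n_l\le\tau$ in case (b), and $n_l=0$ in case (c).

In case (a), $\ip{a_k}y=(\rho+\psi_k)u'$ with $\psi_k=r\mathbf 1\{k\in S\}-\rho$. These numbers satisfy
\[
\sum_k\psi_k=0,\qquad \sum_k\psi_k^2=\rho^2q\Big(\frac q{|S|}-1\Big)\le\epsilon_0K\rho^2 .
\]
Take the better of $t=0$ and $t=-u'\psi$. Then \eqref{eq:level} is at most
\[
\frac\Lambda2(u-u')^2+\big(2\mu+\epsilon_0\Lambda\min\{1,\mu K/\lambda\}\big)u'^2 .
\]

In each case the claimed bound exceeds the one just obtained by at least $\frac\Lambda2(u-u')^2+\mu u'^2$. This positive definite form absorbs the omitted errors.
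\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
Let $Y_N=0$ and $Y_l=\min_{u'}\{\mathcal E_l(1,u')+Y_{l+1}u'^2\}$, and let $\xi_l$ be the minimizer. If $Y_{l+1}\le\Lambda\delta$, then Lemma~\ref{lem:link} gives
\[
Y_l\le\Lambda\frac{\delta+\delta^2}{1+\delta+\delta^2}\le\Lambda\delta .
\]
So $0\le Y_l\le\Lambda\delta$ for all $l$. Comparing $u'=\xi_l$ with $u'=1$, we get
\[
\frac\Lambda9(1-\xi_l)^2\le\Lambda\delta^2+Y_{l+1}(1-\xi_l^2).
\]
If $\xi_l<1$, this implies $(1-\xi_l)^2\le9\delta^2+18\delta(1-\xi_l)$. Hence, in any case, $\xi_l\ge1-19\delta\ge2^{-38\delta}$. By \eqref{eq:chain}, with probability $1-o(1)$ the coordinate $s_{j_N}$ of the minimizer is
\[
\frac{\mu D}{\mu+Y'+Y_0}\prod_{l<N}\xi_l\ \ge\ \frac D{2\kappa}2^{-38\delta N}.
\]

By Lemma~\ref{lem:inv}(i), the output $\hat x$ on the final instance is determined by the messages in $\cH$. We may assume that the worst-case error is at most $D$, so that $|\hat x|\le2D$. The index $j_N$ is drawn uniformly from $M$ values after the last message. The coordinate $s_{j_N}$ of $\hat x$ is therefore $o(1)$, and the theorem follows.
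\end{proof}

\begin{remark}\label{rem:high}
If $\tau=1$, the restriction $\tau R\le Kb_0$ can be dropped for any fixed $R$. Worker $k$'s only message in the level is a function of $A_k$ and of earlier messages, so $j_l$ is independent of all of these jointly. Lemma~\ref{lem:smooth} then gives $\E\,\mathsf D(\nu_k\|\gamma)=o(n)$ directly, and all active workers can be treated as light. The value of $\delta$ in (c), with $b_0=1$, applies. Hence $\sigma_{\mathrm a}(R)\ge2^{-C/\sqrt\kappa}$ for every finite $R$ when $\kappa\ge C$.
\end{remark}

\subsection{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:bits}}\label{app:finish}

Take $\tau=\lfloor Kb_0/R\rfloor\ge Kb_0/(2R)$ and $N=\lceil T/\tau\rceil$, adding idle iterations if needed. Whenever $\delta\le1/38$, Theorem~\ref{thm:chain} gives the lower bound
\begin{equation}\label{eq:use}
\frac D{4\kappa}\,2^{-76\,\delta RT/(Kb_0)} .
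\end{equation}

\emph{Static rates.} Use (c) with $b_0=1$, so that $\delta=C/\sqrt\kappa$. If $\delta\le1/38$, then \eqref{eq:use} gives \eqref{eq:lower}. Otherwise $\kappa\le C$, so $\Hs(R)\le CK/R$, and Lemma~\ref{lem:vol} with $B=RT$ gives \eqref{eq:lower}.

\emph{Adaptive rates.} It suffices to prove \eqref{eq:lower} with $\Ha$ replaced by each of its two terms.

For the first term, use (b) with $b_0=1$, so that $\delta\le C\sqrt{K/(R\kappa)}$. If $\delta\le1/38$, apply \eqref{eq:use}. Otherwise $\sqrt{K\kappa/R}\le CK/R$, and Lemma~\ref{lem:vol} applies.

For the second term, use (a) with $b_0=1+\frac{\epsilon_0}{12}\log m_*$. Then $\rho^{-2}=C\sqrt{m_*}$, so
\[
\delta^2\le Cm_*/\kappa\qquad\text{and}\qquad\delta^2\le C/\sqrt\kappa+\epsilon_0 .
\]
If $\kappa$ exceeds a suitable absolute constant, the second inequality gives $\delta\le1/38$. The first then gives
\[
\frac{Kb_0}{\delta}\ge\frac1C\,K\sqrt{\frac\kappa{m_*}}\,\log m_*\ge\frac1C\,(K+\sqrt{K\kappa})\log m_*,
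\]
and \eqref{eq:use} is the required bound. Otherwise the second term of \eqref{eq:Ha} is at most $CK/R$, and Lemma~\ref{lem:vol} applies. This proves Theorem~\ref{thm:lower}.

For Corollary~\ref{cor:bits}, the upper bound is Theorem~\ref{thm:upper} with $R=1$. For the lower bound, suppose that $\mathsf B(n,\epsilon)\le Bn$ along a sequence of dimensions. Such a protocol is an algorithm with $R=1/n$ and $T\le Bn$. Case (a) allows this, with the fixed number of levels $N=\lceil2B/(Kb_0)\rceil$. The argument for the second term gives
\[
\epsilon\ge\frac D{8K\kappa}\,2^{-CB/((K+\sqrt{K\kappa})\log m_*)} .
\]
Since $\log\frac D{8K\kappa\epsilon}\ge\frac12\log\frac D\epsilon$, the corollary follows. \hfill$\square$

\end{document}
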